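# Lower Bounds for Extended Baum-Welch with Fractional Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanevsky, Nahamoo, Sainath and Ramabhadran studied the limit points of the discrete Extended Baum-Welch (EBW) recursion and applied it under the constraint $\|\beta\|_q=1$, $q>0$. We show that for $q\ne1$ their convergence statement cannot be sharpened to a power rate with a dimension-free exponent, even for least squares. For every $q\notin\{1,2\}$ and $n\ge8$ we construct a least squares problem in $n$ variables whose unique global optimum is flat to order $N\sim n^2/18$. From the uniform starting point, the error of EBW after $k$ steps has exact order $k^{-1/(N-2)}$. This holds for every sufficiently large constant $D$, for every constant $D\ge0$ if $q<1$, and for exact line search. For every $q>1$ we also give a three-variable problem on which EBW, started at the uniform point, converges to a non-critical point under every admissible choice of constants.

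**Index Terms:** EBW, fractional norm, line search, lower bound, Łojasiewicz exponent

## 1. Introduction

The discrete EBW recursion was introduced in [2] to optimize rational functions of probability distributions. In [1] it was placed in the Line Search A-Function (LSAF) framework, with an argument that its limit points are fixed points when the constant $D$ is large enough. The same paper used a change of variables to apply EBW under a constraint $\|\beta\|_q=1$, and ran it on a sparse representation problem with 200 variables and $q=0.5,\ 0.75,\ 1$. It gave no rate of convergence.

Results for neighboring problems suggest that a quadratic objective should give a rate whose exponent does not depend on the dimension. On the simplex ($q=1$), recursions of this type converge with error $O(k^{-1/2})$ ([3], [4]). On the Euclidean sphere ($q=2$), the Łojasiewicz exponent of a quadratic function is at most $3/4$ in every dimension ([5]; see [6] for piecewise quadratic functions). For $q<1$, if the norm enters least squares as a penalty, every local minimum has quadratic growth ([7], Theorem 3.2).

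In this paper we show that the constrained problem of [1] behaves differently. For every $q\notin\{1,2\}$, the Łojasiewicz exponent at a unique global optimum can be $1-1/N$ with $N\sim n^2/18$. EBW from the uniform point is then correspondingly slow, with a large constant $D$ or with exact line search. In the dimension used in [1], the error has order $k^{-1/2242}$.

Exponents that deteriorate with the dimension are known for general polynomials ([8]) and for a matrix fixed-point iteration ([9], Appendix B). We know of no earlier example for least squares with a single norm constraint. The slowdowns of multiplicative updates in [10] and [11] come from probabilities close to zero, whereas our slow iterates stay close to the uniform distribution.

Section 2 recalls the recursion and the case $q=1$. Section 3 states the lower bound, and Section 4 outlines its proof. Section 5 describes a further obstruction for $q>1$. Conclusions are in Section 6, and the Appendix contains the full proof of the lower bound.

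## 2. EBW with a fractional norm

### 2.1. Definition

Let $q>0$, let $|\cdot|$ be the Euclidean norm, and put $\Sigma_q=\{\beta\in\mathbb R^n:\beta_i\ge0,\ \sum\beta_i^q=1\}$. We keep the quadratic term of the objective in [1]:

$$\text{maximize } F(\beta)=-\tfrac12|y-H\beta|^2\quad\text{over }\beta\in\Sigma_q. \tag{1}$$

The substitution $\gamma_i=\beta_i^q$ maps $\Sigma_q$ onto the simplex. The *uniform point* has $\gamma_i=1/n$. Put $g(\gamma)=F(\beta)$, $a_i=\partial g/\partial\gamma_i$ and $\bar a=\sum\gamma_ia_i$. A point is *critical* if $a_i$ has the same value for all $i$ with $\gamma_i>0$. One EBW step is

$$\gamma_i'=\gamma_i\frac{a_i+D}{\bar a+D}=\gamma_i+\eta\,\gamma_i(a_i-\bar a),\qquad \eta=\frac1{\bar a+D}. \tag{2}$$

We call $D$ *admissible* if $a_i+D>0$ for all $i$, as the A-function of [1] requires. An LSAF step that moves only part of the way to $\gamma'$ is again a step (2), with a larger $D$. *Exact line search* maximizes $g(\gamma')$ over all $\eta\ge0$ for which $\gamma'$ lies in the simplex.

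### 2.2. Simplex example

For comparison, we recall why $q=1$ has a dimension-free exponent. Let $H$ be invertible, let $\gamma^*$ be the maximizer, and put $E=g(\gamma^*)-g(\gamma)\ge c|\gamma-\gamma^*|^2$. Concavity gives $\sum\gamma_i^*(a_i-\bar a)\ge E$. If $\gamma_i^*>0$, then $a_i-\bar a$ vanishes at $\gamma^*$, so $(a_i-\bar a)^2\le CE$. For a large constant $D$, the inequality $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$ gives

$$\sum\gamma_i^*\log(\gamma_i'/\gamma_i)\ge\eta E-C\eta^2E\ge\eta E/2 .$$

Summing from a positive starting point shows that $\sum E_k<\infty$. Since $E_k$ is nonincreasing for large $D$, we get $E_k=O(1/k)$ and $|\beta^k-\beta^*|=O(k^{-1/2})$.

## 3. Lower bound

We write $u_k\asymp v_k$ if $u_k/v_k$ stays between two positive constants. In the next theorem these may depend on the problem and the starting point.

**Theorem 1** *Let $q>0$, $q\notin\{1,2\}$ and $n\ge8$. Put $r=\lfloor(n-2)/6\rfloor$ and $N=2r(r+1)$. There exist an invertible $H\in\mathbb R^{n\times n}$, a vector $y$, a neighborhood $\mathcal O\subset\Sigma_q$ of the uniform point, and a number $D_*\ge0$, equal to zero if $q<1$, such that the following hold.*

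1. *Problem (1) has a unique solution $\beta^*$, and its entries are positive. In suitable analytic coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-2}$ on $\Sigma_q$ centered at $\beta^*$,*
$$F(\beta^*)-F(\beta)=t^N+|z|^2 .$$
*If $q<1$, then $\beta^*$ is also the unique maximizer of $F$ on the ball $\sum|\beta_i|^q\le1$.*

2. *From any $\beta^0\in\mathcal O$, every sequence of constants $D_k\ge D_*$ is admissible and increases $F$ at each step. With $\tau_k=1+\sum_{j<k}(1+D_j)^{-1}$,*
$$|\beta^k-\beta^*|\asymp\tau_k^{-1/(N-2)},\qquad F(\beta^*)-F(\beta^k)\asymp\tau_k^{-N/(N-2)}. \tag{3}$$

3. *From any $\beta^0\in\mathcal O$, exact line search satisfies (3) with $\tau_k=k+1$.*

In part 2 we always have $\tau_k\le k+1$. Thus no schedule with $D_k\ge D_*$ improves on the order $k^{-1/(N-2)}$, even if it is chosen with full knowledge of the problem. For $n=200$ we have $r=33$ and $N=2244$.

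The Łojasiewicz exponent at $\beta^*$ is the least $\alpha$ for which $(F(\beta^*)-F)^\alpha\le C|\nabla_{\Sigma_q}F|$ near $\beta^*$. By part 1 it equals $1-1/N$. This conclusion does not refer to any algorithm. It shows that the quadratic growth theorem of [7] has no analogue of any fixed order for the constrained problem.

## 4. Outline of lower bound proof

We need an ellipsoid that touches $\Sigma_q$ at only one point, with contact of order $N$ in one direction. An ellipsoid has about $n^2/2$ parameters. The difficulty is to use a fixed fraction of them independently while keeping the contact point globally optimal.

First, we magnify $\Sigma_q$ near the uniform point. There the constraint equates a linear function of $\beta$ with $|x|^2$ plus a small multiple of $\sum x_i^3$, up to higher order terms. The multiple is nonzero when $q\ne2$. In the limit, strictly convex quadratic functions of $\beta$ produce every function

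$$(|x|^2-1)^2+(\text{polynomial of degree at most two})-\epsilon\sum x_i^3,\qquad\epsilon>0. \tag{4}$$

Next, we split the coordinates into two blocks and let each block sample a trigonometric polynomial of degree $r$. The highest harmonic of the first block is tied to the lowest harmonic of the second. The cubic term locks all the phases, which gives a circle of global minimizers carrying the frequencies $1,\dots,r$ and $r,2r,\dots,r^2$.

On this circle, quadratic polynomials give all trigonometric polynomials of degree at most $m=r^2+r$. We add a small multiple of $(1-\cos\phi)^m$, which selects one minimizer, flat to order $2m=N$. The implicit function theorem then removes the errors made in passing to the limits.

Finally, we analyze the recursion. The upper bounds in (3) follow the usual Łojasiewicz argument ([12], [13]). For the lower bounds we find a function close to $t$ that can only decrease slowly. For exact line search we must also exclude long steps. We do this with a perturbed form of Akaike's monotonicity property for steepest descent ([14]).

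## 5. EBW method for $q>1$

For $q>1$ there is a simpler obstruction, which also covers $q=2$. Keeping one coordinate positive can force the total step size to be finite.

**Theorem 2** *Let $q>1$, $n=3$, $H=I$ and $y=(0,1,-L)$ with $L=12q/(q-1)$. From the uniform point, every sequence of admissible steps (2) converges to a point that is not critical.*

**Proof** Put $c_i=q\gamma_ia_i$. Then $c_1=-\beta_1^2$, $c_2=\beta_2(1-\beta_2)$ and $c_3=-\beta_3(L+\beta_3)$, and (2) reads

$$\gamma_i'=\gamma_i+\frac\eta q\Big(c_i-\gamma_i\sum_jc_j\Big).$$

If $\gamma_3\le\frac13$, then $\gamma_3\le\beta_3$ and $L\ge6$ give

$$(1-\gamma_3)c_3-\gamma_3(c_1+c_2)\le-\tfrac23L\beta_3+\gamma_3\le-\tfrac L2\gamma_3^{1/q}.$$

So $\gamma_3$ decreases at every step. By concavity of $v^{1-1/q}$,

$$(\gamma_3')^{1-1/q}\le\gamma_3^{1-1/q}-6\eta/q .$$

Admissible steps keep $\gamma_3$ positive, so $\sum\eta_k/q\le\frac16$. The ratio $\vartheta=\gamma_1/(\gamma_1+\gamma_2)$ starts at $\frac12$ and satisfies

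$$|\vartheta'-\vartheta|=\frac\eta q\,\frac{|(1-\vartheta)c_1-\vartheta c_2|}{1-\gamma_3'}\le\frac{3\eta}{2q}.$$

It therefore converges to a value in $[\frac14,\frac34]$. Hence the iterates converge to a point with $\gamma_1,\gamma_2\ge\frac16$, where $a_1<0<a_2$. ∎

Section 2.2 and Theorems 1 and 2 together give the following.

**Corollary 1** *Fix $q>0$. The following statement holds if and only if $q=1$. There is an $\alpha>0$ such that, for every $n$, every invertible $H$, every $y$ and every sufficiently large constant $D$, EBW from the uniform point takes admissible steps and converges to a critical point of (1) with error $O(k^{-\alpha})$.*

## 6. Conclusions

The change of variables in [1] makes every norm constraint a simplex constraint, but it does not carry over the rate known for the simplex. For least squares with an invertible matrix and a large constant $D$, only $q=1$ has a power rate with a dimension-free exponent. For $q\notin\{1,2\}$, slow convergence occurs at a unique global optimum and persists under exact line search.

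The examples of Theorem 1 are specially tuned. We do not bound the condition number of $H$ or the constants in (3), so the theorem does not predict the behavior of short runs on speech data. It also does not cover rules with unbounded steps other than exact line search, and such rules can help near degenerate optima ([15]). Whether the order of flatness can grow faster than $n^2$ is left open.

## 8. Appendix: Lower bound proof

Fix $q,n,r,N$ as in Theorem 1, so that $N\ge4$. Put $m=N/2$ and $V=\{x\in\mathbb R^n:\sum x_i=0\}$. We choose small parameters in the order $\epsilon,\delta,\mu,\rho$. Positive constants $c,C$ may depend on quantities already fixed.

### 8.1. A circle of minimizers

Write $n=n_1+n_2$ with $n_1,n_2\ge3r+1$, and let $K=\{1,\dots,r\}\cup\{r,2r,\dots,r^2\}$. Given complex numbers $\hat w_l$, $l\in K$, form the vector $w\in\mathbb R^n$ with the two blocks

$$\Big(\operatorname{Re}\sum_{l=1}^r\hat w_l\,e^{2\pi\mathrm i jl/n_1}\Big)_{0\le j<n_1},\qquad\Big(\operatorname{Re}\sum_{l=1}^r\hat w_{lr}\,e^{2\pi\mathrm i jl/n_2}\Big)_{0\le j<n_2}.$$

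These vectors form a subspace $W\subset V$. Since $n_1,n_2>3r$, orthogonality of characters gives

$$|w|^2=\frac{n_1}2\sum_{l=1}^r|\hat w_l|^2+\frac{n_2}2\sum_{l=1}^r|\hat w_{lr}|^2, \tag{5}$$

$$\sum_i w_i^3=\frac34\sum_{\substack{j,l\ge1\\ j+l\le r}}\operatorname{Re}\Big(n_1\hat w_j\hat w_l\overline{\hat w_{j+l}}+n_2\hat w_{jr}\hat w_{lr}\overline{\hat w_{(j+l)r}}\Big). \tag{6}$$

By (5), the $\hat w_l$ are coordinates on $W$. Both expressions are invariant under the rotations $R_\phi:\hat w_l\mapsto e^{\mathrm il\phi}\hat w_l$. Put

$$B(w)=\sum_{l\in K\setminus\{1\}}|\hat w_l|^2,\qquad G(w)=(|w|^2-1)^2+B(w)-\epsilon\sum w_i^3,$$

and let $W_0=\{w\in W:\operatorname{Im}\hat w_1=0\}$.

**Lemma 1** *For small $\epsilon>0$ there is a $w^*\in W$, with all $\hat w_l^*$ real and positive, such that the minimizers of $G$ on $W$ are exactly the points $R_\phi w^*$. The Hessian of $G|_{W_0}$ at $w^*$ is positive definite.*

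**Proof** For $\epsilon=0$ the minimizers are the rotations of the unit vector $w^0$ whose only nonzero coefficient is $\hat w^0_1>0$. The Hessian form at $w^0$ is $8\langle w^0,v\rangle^2+2B(v)$, which is positive definite on $W_0$. For small $\epsilon$ it remains positive definite throughout a fixed ball of $W_0$ around $w^0$.

The function $G$ is coercive uniformly in small $\epsilon$, so its minimizers approach the circle $\{R_\phi w^0\}$ as $\epsilon\to0$. Rotating a minimizer to make $\hat w_1>0$ therefore puts it in that ball. By strict convexity there is exactly one minimizer $w^*$ with $\hat w_1^*>0$.

By (5) and (6), replacing the coefficients by their moduli does not increase $G$. Hence all $\hat w_l^*$ are real and nonnegative. Suppose that $l>1$ is the least index in $K$ with $\hat w_l^*=0$. The derivatives of $|w|^2$ and $B$ with respect to $\operatorname{Re}\hat w_l$ vanish at $w^*$. The derivative of (6) is a sum of nonnegative terms. One of them is a positive multiple of $\hat w_1^*\hat w_{l-1}^*$ if $l\le r$, or of $\hat w_r^*\hat w_{l-r}^*$ if $l>r$. So the derivative of $G$ is negative, a contradiction. ∎

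Fix such an $\epsilon$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $m=r^2+r$. Every integer from $1$ to $m$ has the form $j$ or $j+lr$ with $1\le j,l\le r$. At $R_\phi w^*$, the functions $\hat w_j$ and $\hat w_j\hat w_{lr}$ are nonzero multiples of $e^{\mathrm ij\phi}$ and $e^{\mathrm i(j+lr)\phi}$. Hence there is a linear map $p\mapsto P_p$, from $\mathcal T$ to real polynomials of degree at most two on $W$, such that

$$P_p(R_\phi w^*)=p(\phi). \tag{7}$$

### 8.2. A flat minimizer

We use the standard Lyapunov–Schmidt reduction. Suppose that an analytic function of $(\phi,\xi)$ has, at some point, zero gradient and positive definite Hessian in $\xi$. Its local minimum over $\xi$ is then an analytic function $f(\phi)$, called the *reduced function*. By the Morse lemma with parameters, the original function equals $f(\phi)+|z|^2$ in analytic local coordinates $(\phi,z)$. If the function depends analytically on further parameters, so do $f$ and $z$.

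Let $W'$ be the orthogonal complement of $W$ in $V$. Let $\Pi,\Pi'$ be the orthogonal projections of $\mathbb R^n$ onto $W,W'$. For $\delta>0$ and $p\in\mathcal T$ define

$$\mathcal P_p(x)=B(\Pi x)+\delta^{-4}|\Pi'x|^2+\delta P_p(\Pi x),\qquad x\in\mathbb R^n,$$

$$\Psi_p(x)=(|x|^2-1)^2+\mathcal P_p(x)-\epsilon\sum x_i^3,\qquad x\in V.$$

Thus $\Psi_p$ has the form (4).

**Lemma 2** *There are $\delta>0$ and $p_*\in\mathcal T$ such that $\Psi_{p_*}$ has a unique minimizer $x_*$ on $V$. Near $x_*$ there are analytic coordinates $(\phi,\xi)$, with $\phi(x_*)=0$, in which the Hessian in $\xi$ is positive definite. The reduced functions $f_p$ of $\Psi_p$ satisfy*

$$f_{p_*}^{(j)}(0)=0\quad(1\le j<N),\qquad f_{p_*}^{(N)}(0)>0,$$

*and the map $p\mapsto(f_p^{(j)}(0))_{1\le j<N}$ has surjective derivative at $p_*$.*

**Proof** Let $p$ range over a bounded neighborhood of $p_0=(1-\cos\phi)^m$. Write $x=w+\delta^2\zeta$ with $w\in W$ and $\zeta\in W'$. Then

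$$\Psi_p=G(w)+|\zeta|^2+\delta P_p(w)+\delta^2\mathcal R(w,\zeta,\delta), \tag{8}$$

where $\mathcal R$ is a polynomial. The right side is also defined at $\delta=0$.

For $\delta\le1$ we have $\Psi_p\ge|x|^4-C(1+|x|^3)+|\zeta|^2$ and $|w|\le|x|$. So the minimizers have uniformly bounded $(w,\zeta)$. By (8) and Lemma 1, they approach the circle $\{(R_\phi w^*,0)\}$ as $\delta\to0$.

Parametrize a fixed small tube around this circle by $(R_\phi(w^*+v),\zeta)$, where $\phi\in\mathbb R/2\pi\mathbb Z$ and $\xi=(v,\zeta)$ lies in a ball of $W_0\times W'$. These are analytic coordinates, since $\phi=\arg\hat w_1$. At $\delta=0$ the function (8) does not depend on $\phi$. It has positive definite Hessian in $\xi$ throughout the ball and is minimal at $\xi=0$. So for small $\delta$ there is a unique minimizer in $\xi$ for every $\phi$, and it is analytic in $(\phi,\delta,p)$. Differentiating the minimum value at $\delta=0$ and using (7), we obtain

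$$f_p(\phi)=\min G+\delta\,\psi(\phi,\delta,p),\qquad\psi(\phi,0,p)=p(\phi),$$

with $\psi$ analytic.

The map $p\mapsto(p^{(j)}(0))_{0\le j\le N}$ is an isomorphism from $\mathcal T$ to $\mathbb R^{N+1}$, by the Vandermonde determinant of the frequencies $-m,\dots,m$. Hence the map $p\mapsto(\partial_\phi^j\psi(0,\delta,p))_{1\le j<N}$ has surjective derivative for $(\delta,p)$ near $(0,p_0)$. It vanishes at $(0,p_0)$. The implicit function theorem gives zeros $p_\delta$ with $p_\delta\to p_0$ as $\delta\to0$.

The functions $\psi(\phi,\delta,p_\delta)-\psi(0,\delta,p_\delta)$ converge to $p_0$ in $C^N$, and their derivatives of order below $N$ vanish at $0$. Since $p_0^{(N)}(0)>0$ and $N$ is even, Taylor's formula makes them positive on a fixed punctured neighborhood of $0$ for small $\delta$. They are positive on the rest of the circle by uniform convergence. So $\phi=0$ is the unique minimizer, and we take $p_*=p_\delta$ for one such $\delta$. ∎

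Fix $\delta$, and write $\Psi_*=\Psi_{p_*}$.

### 8.3. Transfer to least squares

Put $\kappa=(q-2)/3\ne0$. For small $\rho\ne0$ define the affine functions of $\beta\in\mathbb R^n$

$$U_i=\frac{n^{1/q}\beta_i-1}{\rho},\qquad s=\frac{2}{(1-q)\rho}\sum U_i .$$

On $\Sigma_q$ we have $\sum(1+\rho U_i)^q=n$. Where all $|\rho U_i|<1$, the binomial series turns this into

$$s=|U|^2+\kappa\rho\sum U_i^3+\rho^2\sum U_i^4\,\chi(\rho U_i), \tag{9}$$

with $\chi$ analytic on $(-1,1)$. For $b\in V$ and $p\in\mathcal T$, put $\Lambda=\epsilon/(\kappa\rho)$ and

$$Q=\big(s+2\langle b,U\rangle+|b|^2-1\big)^2+\mathcal P_p(b+U)-\epsilon\sum\big(b_i^3+3b_i^2U_i+3b_iU_i^2\big)+\Lambda\big(|U|^2-s\big). \tag{10}$$

This is a quadratic polynomial in $\beta$. Introduce a coordinate $x\in V$ on $\Sigma_q$ by

$$\gamma_i=\frac{1+q\rho(x_i-b_i)}n. \tag{11}$$

The uniform point is $x=b$. Let $\Phi(x;\rho,b,p)$ be $Q|_{\Sigma_q}$ in this coordinate. We have

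$$U_i=\frac{(1+q\rho(x_i-b_i))^{1/q}-1}{\rho},$$

which extends analytically to $\rho=0$ with value $x_i-b_i$. By (9), $s$ and $\Lambda(|U|^2-s)$ also extend analytically, with values $|x-b|^2$ and $-\epsilon\sum(x_i-b_i)^3$. Therefore $\Phi$ is jointly analytic across $\rho=0$, and

$$\Phi(x;0,b,p)=\Psi_p(x). \tag{12}$$

**Lemma 3** *Let $b,p$ range over bounded sets, and fix a number $C_0$. The following hold for all small $\rho$ with $\kappa\rho>0$.*

1. *$Q=\frac12|y-H\beta|^2+\mathrm{const}$ for some $y$ and some invertible $H$.*
2. *The set $\{\beta\in\mathbb R^n:Q\le C_0\}$ lies in the open positive orthant. On its intersection with $\Sigma_q$, the coordinate $x$ is bounded independently of $\rho,b,p$.*
3. *For $F=\mathrm{const}-Q$, uniformly on bounded sets of $x$,*
$$a_i=\frac{2n\epsilon}{q(1-q)\kappa\rho^3}\,(1+O(\rho)).$$

**Proof** We have $\Lambda\to+\infty$ as $\rho\to0$. The first term of (10) is convex, and the remaining terms have Hessian at least $(2\Lambda-C)I$ in $U$. So $Q$ is strictly convex, which gives part 1.

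From (10),

$$Q\ge\tfrac12s^2-C(1+|U|^2)+\Lambda(|U|^2-s)\ge(\Lambda-C)|U|^2-C-\tfrac12\Lambda^2. \tag{13}$$

Thus $Q\le C_0$ implies $|\rho U|=O(|\rho|^{1/2})$, and in particular all $\beta_i>0$. If also $\beta\in\Sigma_q$, then (9) gives

$$\big|s-|U|^2\big|\le C|\rho||U|^3\le\tfrac12|U|^2.$$

The first inequality of (13) now yields $Q\ge\frac18|U|^4-C(1+|U|^3)$. So $U$ is bounded, and so is $x_i-b_i=((1+\rho U_i)^q-1)/(q\rho)$. This proves part 2.

For bounded $x$, both $U$ and $s$ are bounded. Hence

$$\frac{\partial Q}{\partial U_i}=-\frac{2\Lambda}{(1-q)\rho}+O(|\rho|^{-1}),\qquad\frac{dU_i}{d\gamma_i}=\frac n{q\rho}(1+O(\rho)).$$

The product is $-a_i$, which gives part 3. ∎

Write $\theta=(\rho,b)$ and $\theta_*=(0,x_*)$.

**Lemma 4** *For $\theta$ near $\theta_*$ there is an analytic choice $p(\theta)$, with $p(0,b)=p_*$, such that $\Phi_\theta=\Phi(\,\cdot\,;\rho,b,p(\theta))$ satisfies*

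$$E(x):=\Phi_\theta(x)-\Phi_\theta(x_\theta)=t^N+|z|^2 \tag{14}$$

*on a fixed ball $\mathcal B$ around $x_*$. Here $(t,z)$ are coordinates on $\mathcal B$, jointly analytic in $(x,\theta)$, that vanish at $x_\theta$. The point $x_\theta$ is analytic in $\theta$, and $x_{(0,b)}=x_*$.*

**Proof** By (12) and Lemma 2, $\Phi$ has a reduced function $f(\phi;\theta,p)$. Restrict $p$ to an affine subspace of dimension $N-1$ through $p_*$ on which the derivative in Lemma 2 is invertible. The implicit function theorem gives a locally unique $p(\theta)$ for which the derivatives of $f$ of orders $1,\dots,N-1$ vanish at $\phi=0$. By (12) and uniqueness, $p(0,b)=p_*$.

For this choice $f(\phi)-f(0)=\phi^NJ(\phi,\theta)$, with $J$ analytic and positive. Take $t=\phi J^{1/N}$, and take $z$ from the Morse lemma. ∎

From now on $p=p(\theta)$ in (10), and $H,y$ are given by Lemma 3.

### 8.4. The recursion

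The gradient of $\Phi_\theta$ on $V$ is the projection onto $V$ of $-(q\rho/n)(a_i)_i$. So in the coordinate (11), the recursion (2) becomes

$$x'=x-hM(x)\nabla\Phi_\theta(x),\qquad h=\frac{n}{q^2\rho^2(\bar a+D)},\qquad M=n(\operatorname{diag}\gamma-\gamma\gamma^T)\big|_V. \tag{15}$$

The operator $M$ is symmetric, analytic in $(x,\theta)$, and equal to $I$ at $\rho=0$.

Shrink $\mathcal B$ and the neighborhood of $\theta_*$. We may then assume that $\gamma>0$ and $\frac12I\preceq M\preceq2I$ on $\mathcal B$, and that all derivative bounds used below are uniform in $\theta$. By (14), also uniformly,

$$|x-x_\theta|\asymp|t|+|z|\le CE^{1/N},\qquad|\nabla\Phi_\theta|\asymp|t|^{N-1}+|z|\ge cE^{1-1/N}. \tag{16}$$

**The starting point.** Use the coordinates (14) for $\theta_*$. The Hessian of $\Psi_*$ at $x_*$ is $A=2\sum\nabla z_i\nabla z_i^T$. Neither of the vectors $N\nabla t\pm2\nabla z_1$, evaluated at $x_*$, lies in the range of $A$. Since $A\nabla z_1\ne0$, at least one of them lies outside the kernel. That vector is therefore not an eigenvector of $A$. Fix its sign, and let $e_*$ be its normalization.

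Call $(\theta,x^0)$ a *$\mu$-start* if $\kappa\rho>0$ and

$$|\theta-\theta_*|<\mu,\quad|x^0-x_*|<\mu,\quad0<|\nabla\Phi_\theta(x^0)|<|x^0-x_\theta|^2,\quad\Big|\frac{\nabla\Phi_\theta(x^0)}{|\nabla\Phi_\theta(x^0)|}-e_*\Big|<\mu. \tag{17}$$

For every $\mu>0$ there is a $\theta=(\rho,b)$ such that all $x^0$ near $b$ give $\mu$-starts. To see this, let $b$ have coordinates $t=v$, $z=(\pm v^{N-1},0,\dots,0)$, with the sign fixed above. As $v\downarrow0$, we have $|b-x_*|\asymp v$, and $\nabla\Psi_*(b)/v^{N-1}$ tends to a positive multiple of $e_*$. Since $N\ge4$, (17) holds for small $v$ with $\theta=(0,b)$ and $x^0=b$. Its inequalities are strict, so they persist under small changes of $\rho$ and $x^0$.

**Localization.** Below, $o(1)$ denotes a quantity that tends to zero with $\mu$, uniformly over $\mu$-starts and iteration numbers. Let $\mathcal S$ be the set of all points of $\Sigma_q$ with $Q\le\Phi_\theta(x^0)$. By Lemma 3, $\mathcal S$ lies in a fixed bounded set of $x$. On that set $\Phi_\theta\to\Psi_*$ uniformly as $\mu\to0$. Moreover $\Phi_\theta(x^0)\to\min\Psi_*$, and the minimizer of $\Psi_*$ is unique. Therefore

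$$\sup_{x\in\mathcal S}|x-x_*|=o(1). \tag{18}$$

By (18) and Taylor's formula, there is an $h_*>0$ with the following property for all small $\mu$. A step (15) from $x\in\mathcal S$ with $0<h\le h_*$ stays in $\mathcal B$ and satisfies

$$E(x)-E(x')\ge\tfrac14h|\nabla\Phi_\theta(x)|^2. \tag{19}$$

In particular, it stays in $\mathcal S$.

For a sequence of steps (15), write $d_k=\nabla\Phi_\theta(x^k)$, $E_k=E(x^k)$ and $\ell_k=|x^{k+1}-x^k|$. We will use the conditions

$$0<h_k\le\bar h,\qquad E_k-E_{k+1}\ge\omega h_k|d_k|^2. \tag{20}$$

If a step in $\mathcal S$ with $d_k\ne0$ satisfies (20), then (16) and concavity of $E^{1/N}$ give

$$\ell_k\le2h_k|d_k|\le\frac{2(E_k-E_{k+1})}{\omega|d_k|}\le\frac C\omega\big(E_k^{1/N}-E_{k+1}^{1/N}\big). \tag{21}$$

**Lemma 5** *Fix $\bar h,\omega>0$, and let $\mu$ be small enough. Suppose that a sequence (15) from a $\mu$-start lies in $\mathcal S$ and satisfies (20). Then, with $T_k=1+\sum_{j<k}h_j$,*

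$$|x^k-x_\theta|\asymp T_k^{-1/(N-2)},\qquad E_k\asymp T_k^{-N/(N-2)}.$$

*The constants may depend on the $\mu$-start.*

**Proof** Define analytic functions $\lambda_i$ by requiring that $\nabla t-\sum\lambda_i\nabla z_i$ be orthogonal to every $\nabla z_j$ in the inner product $\langle\cdot,M\cdot\rangle$. Put $u=t-\sum\lambda_iz_i$. Then

$$\nabla u=\nabla t-\sum\lambda_i\nabla z_i+O(|z|),\qquad\nabla\Phi_\theta=Nt^{N-1}\nabla t+2\sum z_j\nabla z_j.$$

Hence $\langle\nabla u,M\nabla\Phi_\theta\rangle=O(|t|^{N-1}+|z|^2)$. For the rest of this proof, a subscript $k$ denotes the value at $x^k$. Taylor's formula and $h_k\le\bar h$ give

$$|u_{k+1}-u_k|\le Ch_k\big(|t_k|^{N-1}+|z_k|^2\big).$$

Let $Y=u-LE$, with a constant $L$ to be chosen. For any fixed $L$ and small enough $\mu$, (18) gives $LE\le\frac12|t|+|z|$ on $\mathcal S$. There we have $|t|\le2|Y|+C|z|$, with $C$ independent of $L$. Using (16) and (20), we obtain

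$$Y_{k+1}-Y_k\ge-C_1h_k\big(|Y_k|^{N-1}+|z_k|^2\big)+Lc_1\omega h_k|z_k|^2,$$

where $c_1,C_1$ do not depend on $L$ or $\mu$. Take $L=C_1/(c_1\omega)$. Then

$$Y_{k+1}\ge Y_k-C_1h_k|Y_k|^{N-1}. \tag{22}$$

By (16) and the third condition of (17), $|z_0|\le C(|t_0|+|z_0|)^2$ and $x^0\ne x_\theta$. For small $\mu$ this gives $t_0\ne0$ and $|z_0|\le Ct_0^2$. Replacing $t$ by $-t$ if necessary, we have $Y_0=t_0+O(t_0^2)>0$.

For small $\mu$ we also have $C_1\bar h|Y|^{N-2}\le\frac12$ on $\mathcal S$. So (22) shows by induction that $Y_k>0$, and that

$$Y_{k+1}^{-(N-2)}\le Y_k^{-(N-2)}\big(1-C_1h_kY_k^{N-2}\big)^{-(N-2)}\le Y_k^{-(N-2)}+Ch_k.$$

Together with (16), this gives

$$cT_k^{-1/(N-2)}\le Y_k\le C|x^k-x_\theta|\le C'E_k^{1/N}. \tag{23}$$

In the other direction, (16) and (20) give $E_k-E_{k+1}\ge ch_kE_k^{2-2/N}$. By convexity of $E^{-(1-2/N)}$,

$$E_{k+1}^{-(1-2/N)}\ge E_k^{-(1-2/N)}+c'h_k.$$

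So $E_k\le CT_k^{-N/(N-2)}$. Combined with (23), this proves the lemma. ∎

**Lemma 6** *There are $\bar h,\omega>0$ such that, for all small $\mu$, exact line search from a $\mu$-start stays in $\mathcal S$ and satisfies (20) at every step.*

**Proof** Exact line search does not increase $Q$, so it stays in $\mathcal S$. By (18), its iterates are interior points of the simplex. Consider a step with $d_k\ne0$, and write $M_k=M(x^k)$. Then $h_k>0$ and $\langle d_{k+1},M_kd_k\rangle=0$. Comparison with the step $h_*$ in (19) gives

$$E_k-E_{k+1}\ge\tfrac14h_*|d_k|^2. \tag{24}$$

It remains to bound $h_k$ and to show that $d_k$ never vanishes.

Let $A_k$ be the average of the Hessian of $\Phi_\theta$ over the segment $[x^k,x^{k+1}]$. By (18), $A_k=A+o(1)$ and $M_k=I+o(1)$. Put

$$\nu_k=\langle d_k,M_kd_k\rangle^{1/2},\qquad e_k=\frac{M_kd_k}{\nu_k},\qquad\sigma_k=\frac{\nu_{k+1}}{h_k\nu_k}.$$

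Then

$$A_ke_k=\frac{d_k-d_{k+1}}{h_k\nu_k},\qquad\langle e_k,d_k\rangle=\nu_k,\qquad\langle e_k,d_{k+1}\rangle=0. \tag{25}$$

It follows that

$$\langle e_k,A_ke_k\rangle=h_k^{-1},\qquad\langle A_ke_k,M_kA_ke_k\rangle=h_k^{-2}+(1+o(1))\sigma_k^2.$$

So $h_k^{-1}$ and $\sigma_k$ are bounded. Since $A$ is positive semidefinite,

$$\sigma_k^2=|Ae_k|^2-\langle e_k,Ae_k\rangle^2+o(1)\le\|A\|/h_k+o(1). \tag{26}$$

Put $\sigma_*=(|Ae_*|^2-\langle e_*,Ae_*\rangle^2)^{1/2}$. This is positive because $e_*$ is not an eigenvector. By (17) and (26), $\sigma_0=\sigma_*+o(1)$. Define

$$\bar h=8\|A\|/\sigma_*^2,\qquad\omega=h_*/(4\bar h).$$

For small $\mu$, (24) and (26) show that every step with $\sigma_k\ge\sigma_*/2$ satisfies (20). Such a step also has $d_{k+1}\ne0$.

Next we show that $\sigma_k$ is almost nondecreasing. Suppose $d_k,d_{k+1}\ne0$. By (25) and the Lipschitz continuity of $M$,

$$-\langle e_{k+1},A_ke_k\rangle=\sigma_k-\frac{\langle d_k,(M_{k+1}-M_k)d_{k+1}\rangle}{h_k\nu_k\nu_{k+1}}=\sigma_k+O(\ell_k).$$

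By (25) and the Cauchy–Schwarz inequality for $M_k$,

$$-\langle e_k,A_{k+1}e_{k+1}\rangle=\frac{\langle e_k,d_{k+2}\rangle}{h_{k+1}\nu_{k+1}}\le\frac{\langle d_{k+2},M_kd_{k+2}\rangle^{1/2}}{h_{k+1}\nu_{k+1}}\le\sigma_{k+1}+C(\ell_k+\ell_{k+1}).$$

The two left sides differ by $O(\ell_k+\ell_{k+1})$, because the Hessian is symmetric and Lipschitz. Hence

$$\sigma_{k+1}\ge\sigma_k-C(\ell_k+\ell_{k+1}). \tag{27}$$

We finish by induction. For small $\mu$ we have $\sigma_0\ge\sigma_*/2$. Suppose that $\sigma_j\ge\sigma_*/2$ for all $j<k$. Then $d_0,\dots,d_k$ are nonzero, and (21) gives $\sum_{j<k}\ell_j\le CE_0^{1/N}=o(1)$. Also $\ell_k=o(1)$ by (18). Summing (27), we get

$$\sigma_k\ge\sigma_0-2C\sum_{j\le k}\ell_j=\sigma_*-o(1)\ge\sigma_*/2.$$

The required smallness of $\mu$ does not depend on $k$. So every step satisfies (20). ∎

**Proof of Theorem 1** Take $\mu$ small enough for Lemma 6, and for Lemma 5 with both $(h_*,\frac14)$ and the pair $(\bar h,\omega)$ of Lemma 6. Choose $\theta=(\rho,b)$ so that all $x^0$ near $b$ give $\mu$-starts. These points form the neighborhood $\mathcal O$ of the uniform point. Lemma 3 supplies $H$ and $y$, with $F=\mathrm{const}-Q$.

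*Part 1.* By (18) and (14), $x_\theta$ is the unique minimizer of $Q$ on $\Sigma_q$. The corresponding point $\beta^*$ is positive and has the stated normal form.

Let $q<1$, and suppose that some $\beta\ne\beta^*$ in the ball has $Q(\beta)\le Q(\beta^*)$. By Lemma 3(2), $\beta$ is positive. It does not lie on $\Sigma_q$, so $\sum\beta_i^q<1$. By Lemma 3(3), all $a_i$ are positive at $\beta^*$. So a multiple $\beta'=(1+v)\beta^*$ with small $v>0$ has $Q(\beta')<Q(\beta^*)$, and it lies outside the ball. The segment from $\beta$ to $\beta'$ crosses $\Sigma_q$. By convexity, $Q<Q(\beta^*)$ at the crossing, a contradiction.

*Part 2.* If $q<1$, Lemma 3(3) shows that the $a_i$ are positive and of order $|\rho|^{-3}$ on $\mathcal B$. So every $D\ge0$ is admissible. By (15) it gives $h=O(|\rho|)$, which is at most $h_*$ for small $\mu$.

If $q>1$, take $D_*>2\max_i\sup_{\mathcal B}|a_i|$, large enough that $h\le h_*$ for all $D\ge D_*$.

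In both cases (19) keeps the iterates in $\mathcal S$ and gives (20). For the fixed problem we have $h_k\asymp(1+D_k)^{-1}$, $|\beta^k-\beta^*|\asymp|x^k-x_\theta|$ and $F(\beta^*)-F(\beta^k)=E_k$. Lemma 5 now gives (3). In particular $x^k\ne x_\theta$, so by (16) and (19) each step strictly increases $F$.

*Part 3.* By Lemma 6 and its proof, the steps of exact line search satisfy (20) and are bounded above and below by positive constants. Hence $T_k\asymp k+1$, and Lemma 5 gives (3). ∎
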